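# Counting the Vertices Needed to Construct Small Confidence Regions for a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schafer and Stark approximate the minimax expected size confidence region by inverting tests against a mixture of $p$ parameter values, the vertices. We determine how large $p$ must be, on the exponential scale in the dimension $k$, for a normal mean with identity covariance when size is volume. For any compact parameter set and confidence level above one half, we give a finite-$k$ lower bound on the maximum expected volume. For large $k$ it is attained up to boundary layers and factors $e^{o(k)}$, using vertices in a neighborhood of the set. For the ball of radius $\tau\sqrt k$, with $\tau$ fixed and vertices in the ball, we find the exact exponential tradeoff between $p$ and volume when the mixture weights may depend on the null. With or without that freedom, the critical number of vertices is $(1+\tau^2)^{k/2}$. Any smaller exponential rate makes the region exponentially larger than the minimax region, and subexponentially many vertices give no better exponent than one.

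## 1 Introduction

A confidence region has small expected size when the tests that define it have high power (Pratt, 1961). Evans et al. (2005) used this to describe the *minimax expected size* (MES) region through tests against one least favorable alternative. Schafer and Stark (2007) (hereafter, SS) turned the description into an algorithm. They choose $p$ parameter values, let $\Gamma$ be the polytope of priors on those values, and approximate the $\Gamma$-minimax rule by simulation.

Their convergence theorem holds $\Gamma$ fixed. It leaves open how many vertices are needed to control the risk over the whole parameter space. This number limits any improvement of the method: more simulation or a better game solver cannot repair a poor $\Gamma$, and the algorithm evaluates $p$ likelihood ratios for each simulated data set.

Later work has improved the computation on a given grid. Bryan et al. (2007) speed up the solution of the game. For a related testing problem, Aradillas Fernández et al. (2025) prove an iteration bound logarithmic in the size of the grid. On the geometry of the regions, Brown et al. (1995) treat a one-point alternative, and Cortinovis and Caron (2024) show that the region for a scalar mean contains the posterior mean.

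There are also bounds on the complexity of priors. Barletta and Dytso (2026) bound the number of shells in the least favorable prior for squared error loss, and Han and Verdú (1993) count the points needed to approximate a marginal distribution. Such bounds do not answer our question, because a prior far from least favorable might still have a good Bayes rule. We know of no earlier sharp relation between the number of vertices and the maximum expected size.

We obtain this relation for a normal mean in two regimes. Write $\nu(\Theta)$ for the volume of the parameter space and $\mathbf R^*$ for the minimax expected volume. Up to factors $e^{o(k)}$, the critical number of vertices is:

* $2^{-k}\nu(\Theta)/\mathbf R^*$ for convex sets whose inradius is much larger than $\sqrt k$, with vertices allowed anywhere and confidence level above one half;
* $\nu(\Theta)/\mathbf R^*$ for balls of radius proportional to $\sqrt k$, with vertices in the ball.

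The lower bounds hold for every placement and weighting of the vertices. For the ball, they also hold for every choice of the penalty function of SS, and even for every valid rule that is monotone in the $p$ likelihood ratios. The upper bounds use weights that we prescribe.

Section 2 defines the classes of rules. Section 3 treats general parameter sets, Section 4 treats the ball, and Section 5 summarizes. The proofs are in Section 6.

## 2 Preliminaries

We observe $X\sim\mathbb P_\theta=N(\theta,I_k)$, with density $f_\theta$, where $\theta$ lies in a nonempty compact set $\Theta\subset\mathbb R^k$. Let $\nu$ be Lebesgue measure, $B(x,s)$ the closed ball of radius $s$ about $x$, and $V(s)$ its volume. Throughout, $Z\sim N(0,I_k)$ and $\alpha\in(0,1)$ is fixed.

A *rule* is a measurable map $d:\Theta\times\mathbb R^k\to[0,1]$, where $d(\eta,x)$ is the chance of including $\eta$ in the region when $X=x$. The class $\mathcal D_\alpha$ consists of the rules with $\mathbb E_\eta d(\eta,X)\ge1-\alpha$ for almost every $\eta$. Define

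$$\mathbf R(\theta,d)\equiv\int_\Theta\mathbb E_\theta\, d(\eta,X)\,d\eta,\qquad \mathbf R_\Theta(d)\equiv\sup_{\theta\in\Theta}\mathbf R(\theta,d),\qquad \operatorname{rad}(d)\equiv\left(\frac{\mathbf R_\Theta(d)}{V(\sqrt k)}\right)^{1/k}.$$

Thus $\operatorname{rad}(d)$ is the radius, in units of $\sqrt k$, of a ball whose volume is the maximum risk. For the usual confidence ball it has limit superior at most one.

### 2.1 Rules Built on $p$ Vertices

Fix vertices $\theta_1,\dots,\theta_p\in\mathbb R^k$ and put $r_i(\eta,x)\equiv f_{\theta_i}(x)/f_\eta(x)$. We use three classes, each containing the one before.

1. A *common-alternative rule* $d_\pi$ comes from a prior $\pi$ with weights $w_i$ on the vertices. It accepts $\eta$ when $r_\pi(\eta,x)\equiv\sum_iw_ir_i(\eta,x)$ is at most $c_\eta$, the $1-\alpha$ quantile of $r_\pi(\eta,X)$ under $\mathbb P_\eta$.
2. A *reweighted rule* is defined in the same way, with weights $w_i(\eta)$ that depend on the null. This is the form of the Bayes rule in Lemma 1 of SS for a general penalty $v_\theta(\eta)$.
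3. A *monotone rule* is any $d\in\mathcal D_\alpha$ such that $d(\eta,x')\ge d(\eta,x)$ whenever $r_i(\eta,x')\le r_i(\eta,x)$ for all $i$.

The statistic $r_\pi(\eta,\cdot)$ is analytic, and it is nonconstant unless $\pi$ is the point mass at $\eta$. So ties can be ignored.

By Theorem 1 of SS and the Neyman–Pearson lemma, the $\Gamma$-minimax rule agrees almost everywhere with a common-alternative rule. So does their minimax regret rule. Each lower bound below is proved for the average risk under a prior that does not depend on the rule. It therefore also applies to averages of rules in the class, such as those formed by fictitious play.

## 3 General Parameter Sets

Let $\Theta^{-s}\equiv\{\theta:B(\theta,s)\subset\Theta\}$ and $\Theta^{+s}\equiv\Theta+B(0,s)$. The next two theorems say that, for $\rho\ge\sqrt k$, regions of radius $\rho$ take about one vertex per ball of radius $2\rho$.

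**Theorem 1.** *Let $\alpha<1/2$, $k\ge1$ and $\rho\ge\sqrt k$. Suppose that*

$$p\le\frac{\nu(\Theta^{-5\rho})}{8\,V(2\rho)}.$$

*Let $\pi$ be any prior on $p$ points of $\mathbb R^k$. If $\theta$ is uniform on $\Theta^{-5\rho}$, then with probability at least $1/2$ the region of $d_\pi$ contains an open ball of radius $\rho$. In particular, $\mathbf R_\Theta(d_\pi)\ge V(\rho)/2$.*

*Proof.* See Section 6.1. □

**Theorem 2.** *There are constants $C$ and $k_0$, depending only on $\alpha$, with the following property. For $k\ge k_0$, $\rho\ge\sqrt k$ and any $\Theta$, there is a uniform prior $\pi$ on $p$ points of $\Theta^{+6\rho}$ such that*

$$p\le\frac{k^2\,\nu(\Theta^{+8\rho})}{V(2\rho)}\qquad\text{and}\qquad\mathbf R_\Theta(d_\pi)\le e^{C\sqrt{k\log k}}\,V(\rho).$$

*Proof.* See Section 6.2. □

When the boundary layers are negligible on the exponential scale, the bounds meet.

**Corollary 1.** *Let $\alpha<1/2$. Let $\Theta_k\subset\mathbb R^k$ be convex bodies whose inradius divided by $\sqrt k$ tends to infinity. Define $\Delta_k$ by $p_kV(\Delta_k\sqrt k)=\nu(\Theta_k)$, and suppose that $\Delta_k\to\Delta<\infty$. Then*

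$$\inf_{d\in\mathcal D_\alpha}\operatorname{rad}(d)\to1\qquad\text{and}\qquad\inf_\pi\operatorname{rad}(d_\pi)\to\max\{1,\Delta/2\},$$

*where $\pi$ ranges over priors on at most $p_k$ points of $\mathbb R^k$.*

*Proof.* See Section 6.3. □

So the grid can be twice as coarse as the confidence region without changing the limiting radius. Beyond that point, the radius is set by the grid.

## 4 The Bounded Normal Mean

SS are most interested in problems where the constraint carries information. We now take $\Theta=B(0,\tau\sqrt k)$, with $\tau>0$ fixed, and require the vertices to lie in $\Theta$, as they do in SS.

### 4.1 The Exact Tradeoff

Suppose that $p_k^{1/k}\to N\in[1,\infty)$, so that there are $N$ vertices per dimension. Put

$$a\equiv\tau\sqrt{1-N^{-2}},\qquad H_s(t)\equiv\max_{0\le\phi\le\pi}\ \sin\phi\,\exp\{(1-t^2-s^2+2st\cos\phi)/2\}.$$

Define

$$\Psi(\tau,N)\equiv\sup\ b\,y_2\,H_\tau(|y|),\qquad y=(y_1,y_2)=(b+h\cos\omega,\ 1+h\sin\omega),\tag{1}$$

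where the supremum is over $0<b\le\tau$, $h\ge0$ and $0\le\omega\le\pi/2$ such that $b\cos\omega\ge a$.

**Theorem 3.** *In this setting, as $k\to\infty$:*

*(a) The infimum of $\operatorname{rad}(d)$ over $\mathcal D_\alpha$ tends to $\tau/\sqrt{1+\tau^2}$.*

*(b) The infimum of $\operatorname{rad}(d)$ over monotone rules with $p_k$ vertices in $\Theta$ tends to $\Psi(\tau,N)$. So does the infimum over reweighted rules with $p_k$ vertices in $\Theta$.*

*(c) $\Psi(\tau,N)>\tau/\sqrt{1+\tau^2}$ if $N<\sqrt{1+\tau^2}$, and equality holds otherwise.*

*Proof.* See Section 6.4. □

The constant in (a) is familiar from Pinsker (1980) and from the cone-packing argument of Shannon (1959); we include it for comparison. It shows that $(\nu(\Theta)/\mathbf R^*)^{1/k}\to\sqrt{1+\tau^2}$, which is the critical value in (c).

Formula (1) has a geometric meaning. In units of $\sqrt k$, data generated under a null of norm $b$ have component $b$ along the null and orthogonal component of length one. In a typical direction, the vertices extend no further than $a$. Moving the data in a typical direction at angle $\omega$ to the null therefore lowers all $p$ likelihood ratios if $b\cos\omega>a$. A monotone rule must accept the moved data too, and (1) is the resulting volume. The narrowness of the convex hull of few points is also the basis of the lower bounds for volume computation of Elekes (1986) and Bárány and Füredi (1988).

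### 4.2 A Common Alternative

At both ends of the tradeoff, reweighting is unnecessary.

**Theorem 4.** *In the setting of Theorem 3:*

*(a) If $\pi$ is the point mass at zero, then $\operatorname{rad}(d_\pi)\to\Psi(\tau,1)$.*

*(b) Let $N>\sqrt{1+\tau^2}$. Draw $p_k$ vertices independently, each with norm uniform on $[0,\tau\sqrt k]$ and an independent uniform direction. If $\pi$ gives them equal weight, then $\operatorname{rad}(d_\pi)\to\tau/\sqrt{1+\tau^2}$ in probability.*

*Proof.* See Section 6.5. □

Together with Theorem 3, part (b) shows that the critical value of $N$ for common-alternative rules is also $\sqrt{1+\tau^2}$. Part (a) shows that no monotone rule with $e^{o(k)}$ vertices in $\Theta$ has a smaller limiting radius than the one-point rule of Brown et al. (1995), truncated to $\Theta$.

For example, take $\tau=3$, the bound in the scalar example of SS. The minimax radius tends to $3/\sqrt{10}$. Choosing $b=y_1=y_2=\sqrt5$ in (1) gives $\Psi(3,1)\ge\sqrt{10}/2$. With polynomially many vertices, the maximum expected volume is therefore at least $(5/3)^{k-o(k)}$ times the minimax value. Closing the exponential gap takes $10^{k/2+o(k)}$ vertices.

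### 4.3 Letting the Vertices Depend on the Null

The exponential cost comes from sharing the vertices among the nulls.

**Theorem 5.** *For $\Theta=B(0,\tau\sqrt k)$, there are rules $d\in\mathcal D_\alpha$ that test almost every $\eta$ against its own mixture of $2k$ points of $\Theta$ and satisfy $\operatorname{rad}(d)\to\tau/\sqrt{1+\tau^2}$.*

*Proof.* See Section 6.6. □

## 5 Conclusion

For a high-dimensional normal mean, the discretization of the prior limits the method of SS even when simulation and optimization are exact. We have found the critical number of vertices, on the exponential scale, for large convex sets and for balls of radius $\tau\sqrt k$. For the ball, changing the penalty function cannot lower this number. Moving the vertices with the null reduces it to $2k$ per test.

Two questions remain. For the ball with $1<N<\sqrt{1+\tau^2}$, we have shown only that $\Psi$ is a lower bound for common-alternative rules. We also have not shown that the weights selected by the $\Gamma$-minimax game attain our upper bounds.

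## References

Aradillas Fernández, A., Blanchet, J., Montiel Olea, J., Qiu, C., Stoye, J., and Tan, L. (2025), "Approximate Least-Favorable Distributions and Nearly Optimal Tests via Stochastic Mirror Descent," arXiv:2511.16925.

Bárány, I. and Füredi, Z. (1988), "Approximation of the Sphere by Polytopes Having Few Vertices," *Proc. Amer. Math. Soc.*, 102, 651–659.

Barletta, L. and Dytso, A. (2026), "Fisher Information and Support Complexity of Gaussian Mixtures," arXiv:2610.21726.

Brown, L., Casella, G., and Hwang, J. (1995), "Optimal Confidence Sets, Bioequivalence, and the Limaçon of Pascal," *J. Am. Stat. Assoc.*, 90, 880–889.

Bryan, B., McMahan, H., Schafer, C., and Schneider, J. (2007), "Efficiently Computing Minimax Expected Size Confidence Regions," in *Proceedings of the 24th International Conference on Machine Learning*.

Cortinovis, S. and Caron, F. (2024), "Bayes-Assisted Confidence Regions: Focal Point Estimator and Bounded-Influence Priors," arXiv:2410.20169.

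Elekes, G. (1986), "A Geometric Inequality and the Complexity of Computing Volume," *Discrete Comput. Geom.*, 1, 289–292.

Erdős, P. and Rogers, C. (1962), "Covering Space with Convex Bodies," *Acta Arith.*, 7, 281–285.

Evans, S., Hansen, B., and Stark, P. (2005), "Minimax Expected Measure Confidence Sets for Restricted Location Parameters," *Bernoulli*, 11, 571–590.

Han, T. and Verdú, S. (1993), "Approximation Theory of Output Statistics," *IEEE Trans. Inform. Theory*, 39, 752–772.

Pinsker, M. (1980), "Optimal Filtering of Square-Integrable Signals in Gaussian Noise," *Probl. Inform. Transm.*, 16, 120–133.

Pratt, J. (1961), "Length of Confidence Intervals," *J. Am. Stat. Assoc.*, 56, 549–567.

Rogers, C. (1963), "Covering a Sphere with Spheres," *Mathematika*, 10, 157–164.

Schafer, C. and Stark, P. (2007), "Constructing Confidence Regions of Optimal Expected Size," manuscript of June 18. Revised version in *J. Am. Stat. Assoc.*, 104 (2009), 1080–1089.

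Shannon, C. (1959), "Probability of Error for Optimal Codes in a Gaussian Channel," *Bell Syst. Tech. J.*, 38, 611–656.

## 6 Supplemental Material: Proofs

### 6.1 Proof of Theorem 1

Discard vertices of weight zero. Let $P(i\mid x)$ be the posterior probability of $\theta_i$ under $\pi$, and put $\ell_i(x)\equiv-\log P(i\mid x)$.

**Lemma 1.** *If $\alpha<1/2$, then for every $x$ and $i$, the rule $d_\pi$ accepts every $\eta\in\Theta$ with*

$$\left|\eta-\tfrac12(x+\theta_i)\right|^2<\tfrac14|x-\theta_i|^2-\ell_i(x).\tag{2}$$

*Proof.* We have $r_\pi(\eta,\eta+Z)\ge w_i\exp\{\langle\theta_i-\eta,Z\rangle-|\theta_i-\eta|^2/2\}$. The inner product is nonnegative with probability at least $1/2$, so $c_\eta\ge w_ie^{-|\theta_i-\eta|^2/2}$. Also,

$$r_\pi(\eta,x)=w_i\exp\{\ell_i(x)+(|x-\eta|^2-|x-\theta_i|^2)/2\}.$$

Hence $r_\pi(\eta,x)<c_\eta$ if $|x-\eta|^2+|\eta-\theta_i|^2<|x-\theta_i|^2-2\ell_i(x)$. By the parallelogram law, this is (2). □

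Let $W=\nu(\Theta^{-5\rho})$. Draw $\theta$ uniformly from $\Theta^{-5\rho}$ and put $X=\theta+Z$. The density of $X$ is at most $1/W$. Given $X$, draw $J$ from $P(\cdot\mid X)$, and write $s=|X-\theta_J|$ and $\ell=\ell_J(X)$.

The event $s<2\rho e^{\ell/(2k)}$ is the event $P(J\mid X)<(2\rho/s)^{2k}$. Summing over the values of $J$, its probability is at most

$$\frac pW\int\min\{1,(2\rho/|z|)^{2k}\}\,dz=\frac{2pV(2\rho)}W\le\frac14.$$

By Markov's inequality, $\mathbb P(|Z|>2\rho)\le1/4$. So with probability at least $1/2$, both $s\ge2\rho e^{\ell/(2k)}$ and $|Z|\le2\rho$.

On that event, the ball (2) with $i=J$ has squared radius

$$s^2/4-\ell\ge\rho^2(1+\ell/k)-\ell\ge\rho^2.$$

Its distance from $X$ is

$$\frac s2-\sqrt{\frac{s^2}4-\ell}\le\frac{2\ell}s\le\frac{\ell e^{-\ell/(2k)}}\rho\le\frac{2k}{e\rho}\le\rho.$$

It therefore contains an open ball of radius $\rho$ inside $B(X,3\rho)\subset B(\theta,5\rho)\subset\Theta$. Lemma 1 completes the proof. □

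### 6.2 Proof of Theorem 2

We use two covering theorems, both for sufficiently large $k$.

* There is a covering of $\mathbb R^k$ by unit balls in which no point is covered more than $O(k\log k)$ times (Erdős and Rogers, 1962).
* A ball of radius $s\ge1$ can be covered by $O(k^{5/2})s^k$ unit balls, with an absolute implied constant (Rogers, 1963).

Put $D=2\rho$ and $M=k^5$. For large $k$, these theorems give a set $\Lambda$ such that every ball of radius $D$ contains between $1$ and $k^2$ of its points, and

$$\#(\Lambda\cap B(x,s))\le M(s/D)^k\qquad\text{for all }x\text{ and }s\ge D.\tag{3}$$

Let $\pi$ be uniform on $\Lambda_0=\Lambda\cap\Theta^{+6\rho}$. The balls of radius $D$ about these points lie in $\Theta^{+8\rho}$ and cover no point more than $k^2$ times. This proves the bound on $p$. Let $\delta(x)$ be the distance from $x$ to $\Lambda_0$.

**Lemma 2.** *There is $C'$, depending only on $\alpha$, such that for large $k$ and $\epsilon=C'\sqrt{(\log k)/k}$, every $\eta$ satisfies*

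$$2\log(pc_\eta)\le\max\{-\delta(\eta)^2,\ k-D^2\}+\epsilon D^2.$$

*Proof.* We have

$$p\,r_\pi(\eta,\eta+Z)=\sum_{\lambda\in\Lambda_0}e^{\langle\lambda-\eta,Z\rangle-|\lambda-\eta|^2/2}=e^{|Z|^2/2}\sum_{\lambda\in\Lambda_0}e^{-|\eta+Z-\lambda|^2/2}.$$

Call $\lambda$ *near* if $|\lambda-\eta|\le D$, and *far* otherwise. There are at most $M$ near points. By a union bound, with probability at least $1-\alpha/3$ they contribute at most

$$M\exp\{D\sqrt{2\log(3M/\alpha)}-\delta(\eta)^2/2\}.\tag{4}$$

For the far points, put $D_1=D(\alpha/(6M))^{1/k}$. For large $k$, $D_1^2\ge2k$. Define

$$g(z)=\min\{1,e^{(D_1^2-|z|^2)/2}\}\le\min\{1,(D_1/|z|)^{2k}\}.$$

Then $\int g\le2V(D_1)$. The function $G(u)=\mathbb Eg(Z-u)$ is radial and log-concave, so its superlevel sets are balls about zero. By (3), a ball of any radius $s$ about $\eta$ contains at most $MV(s)/V(D)$ far points. Integrating over the levels of $G$,

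$$\mathbb E\sum_{\text{far}}g(\eta+Z-\lambda)\le\frac M{V(D)}\int G\le\frac{2MV(D_1)}{V(D)}=\frac\alpha3.$$

With probability at least $1-\alpha/3$, the sum is less than one. No term is then truncated, so $\sum_{\text{far}}e^{-|\eta+Z-\lambda|^2/2}<e^{-D_1^2/2}$. By Chebyshev's inequality, $|Z|^2\le k+\sqrt{6k/\alpha}$ with probability at least $1-\alpha/3$.

Thus $pc_\eta$ is at most (4) plus $\exp\{(k+\sqrt{6k/\alpha}-D_1^2)/2\}$. The lemma follows because $D\ge2\sqrt k$ and $D_1^2=D^2(1-O(k^{-1}\log k))$. □

Take $k$ large enough that $\epsilon\le1/2$. Since $p\,r_\pi(\eta,x)\ge\exp\{(|x-\eta|^2-\delta(x)^2)/2\}$, every accepted $\eta$ satisfies

$$|x-\eta|^2\le\delta(x)^2+\epsilon D^2+\max\{-\delta(\eta)^2,\ k-D^2\}.\tag{5}$$

Suppose first that $\delta(x)\le D$. If the second term attains the maximum, then $|x-\eta|^2\le(1+4\epsilon)\rho^2$. Otherwise, for some $\lambda\in\Lambda_0$, the point $\eta$ lies in the ball with center $(x+\lambda)/2$ and squared radius

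$$\tfrac12(\delta(x)^2+\epsilon D^2)-\tfrac14|x-\lambda|^2.$$

At most $M$ of these balls have $|x-\lambda|\le D$. Each has squared radius at most $(1+2\epsilon)\rho^2$, because $\delta(x)\le|x-\lambda|$.

Group the remaining balls by $|x-\lambda|^2/D^2\in(u,u+1/k]$, for $u=1,1+1/k,\dots$. Only the groups with $u\le2+2\epsilon$ contribute, and there are at most $2k+1$ of them. By (3), each has total volume at most

$$M\,[(u+1/k)(2+2\epsilon-u)]^{k/2}\,V(\rho)\le M\,(1+\epsilon+1/(2k))^k\,V(\rho).$$

So the region has volume at most $e^{O(\sqrt{k\log k})}V(\rho)$ whenever $\delta(x)\le D$.

Now let $X=\theta+Z$ with $\theta\in\Theta$. If $|Z|\le4\rho$, then $\delta(X)\le D$. Otherwise put $u=|Z|/\rho>4$. Since $\delta(X)\le|Z|+D$, (5) places the region in $B(X,(u+4)\rho)$. For $u>4$,

$$(u+4)^k\le2^{-k/2}e^{ku^2/4}\le2^{-k/2}e^{|Z|^2/4},$$

and the last expression has mean one. This case adds at most $V(\rho)$ to the risk. □

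### 6.3 Proof of Corollary 1

Translate $\Theta$ so that it contains $B(0,s_0)$, where $s_0$ is its inradius. By convexity, $(1-s/s_0)\Theta\subset\Theta^{-s}$ and $\Theta^{+s}\subset(1+s/s_0)\Theta$ for $s<s_0$. So $\nu(\Theta^{\pm s})=e^{o(k)}\nu(\Theta)$ when $s=O(\sqrt k)$.

Let $m$ be the density of $X$ under the uniform prior on $\Theta$, and let $\eta\in\Theta^{-4\sqrt k}$. The set where $\big||x-\eta|^2-k\big|\le k^{2/3}$ has $\mathbb P_\eta$-probability $1-o(1)$. On it, $f_\eta(x)=e^{o(k)}/V(\sqrt k)$. Also $B(x,2\sqrt k)\subset\Theta$ there, so $m(x)\ge3/(4\nu(\Theta))$. For $d\in\mathcal D_\alpha$ and almost every such $\eta$, it follows that

$$\int d(\eta,x)m(x)\,dx\ge e^{-o(k)}V(\sqrt k)/\nu(\Theta).$$

Integrating over $\eta$ gives $\operatorname{rad}(d)\ge1-o(1)$. The usual confidence ball attains this.

For the second limit, take $\rho=t\sqrt k$. For large $k$, Theorem 1 applies if $1\le t<\Delta/2$, and Theorem 2 uses at most $p_k$ points if $t>\max\{1,\Delta/2\}$. □

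### 6.4 Proof of Theorem 3

From here on, divide all points by $\sqrt k$. Then $X\sim N(\theta,I_k/k)$, $\Theta=B(0,\tau)$, and $\operatorname{rad}(d)^k=\mathbf R_\Theta(d)/V(1)$. Write $t_b\equiv\sqrt{1+b^2}$.

For a null $\eta\ne0$, put $e=\eta/|\eta|$ and write $x=y_1e+y_2w$, where $y_2\ge0$ and $w$ is a unit vector orthogonal to $e$. Then $dx=y_2^{k-2}\,dy_1\,dy_2\,dw$, and the surface measure $dw$ has total mass $e^{o(k)}V(1)$. Under $\mathbb P_\eta$, $w$ is uniform and $(y_1,y_2)=(|\eta|,1)+O_P(k^{-1/2})$.

We use three standard estimates.

* For $j=1,2$, the first $j$ coordinates of a uniform unit vector in $\mathbb R^k$ have density $e^{O(\log k)}(1-|z|^2)^{(k-j-2)/2}$. In particular, the first coordinate exceeds $c$ with probability $e^{O(\log k)}(1-c^2)^{k/2}$, uniformly on compact subsets of $[0,1)$.
* Let $m_s$ be the density of $X$ when $\theta$ is uniform on the sphere of radius $s$. By Stirling's formula and Laplace's method, uniformly for $s\le\tau$ and bounded $x$,
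$$f_\theta(x)=\frac{e^{k(1-|x-\theta|^2)/2+o(k)}}{V(1)},\qquad m_s(x)=\frac{e^{o(k)}H_s(|x|)^k}{V(1)}.\tag{6}$$
* By Chernoff's bound, a sum of independent $[0,1]$ variables whose mean is $\mu$ lies in $[\mu/2,2\mu]$ with probability at least $1-2e^{-\mu/8}$. So $e^{O(k\log k)}$ such sums, each with mean at least $k^2$, all do so with probability $1-o(1)$.

#### 6.4.1 The Function $\Psi$

**Lemma 3.** *For all $s,t\ge0$, $tH_s(t)\le1$, with equality at $t=t_s$. If $s\le\tau$ and $t\ge t_\tau$, then $H_s(t)\le H_\tau(t)$.*

*Proof.* Substituting $(u_1,u_2)=t(\cos\phi,\sin\phi)$,

$$tH_s(t)=\max\left\{u_2e^{(1-u_2^2)/2}\,e^{-(u_1-s)^2/2}:\ u_1^2+u_2^2=t^2,\ u_2\ge0\right\}.\tag{7}$$

The function $u_2e^{(1-u_2^2)/2}$ has maximum one at $u_2=1$ and decreases afterward. This gives the first claim.

For the second, we may take $u_1\ge0$. If $u_1\ge\tau$, raising $s$ to $\tau$ does not decrease the expression in (7). If $u_1<\tau$, then $u_2>\sqrt{t^2-\tau^2}\ge1$, and the point $(\tau,\sqrt{t^2-\tau^2})$ gives a larger value at $s=\tau$. □

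We now prove (c). Taking $b=\tau$ and $h=\omega=0$ gives $\Psi\ge\tau/t_\tau$. Note that $N<t_\tau$ exactly when $a<\tau^2/t_\tau$.

If $a\ge\tau^2/t_\tau$, every feasible point of (1) has $\cos\omega\ge b/t_b$. So $\omega$ is at most the polar angle of $(b,1)$, and $y_2/|y|\le1/t_b$. By Lemma 3, the objective is at most $b/t_b\le\tau/t_\tau$.

If $a<\tau^2/t_\tau$, take $b=\tau$ and $\cos\omega=a/\tau$. Now $\omega$ exceeds the polar angle of $(\tau,1)$, so $y_2/|y|$ has a positive derivative in $h$ at zero. Taking $u_2=1$ in (7) shows that $|y|H_\tau(|y|)\ge1-O(h^2)$. The objective therefore exceeds $\tau/t_\tau$ for small $h>0$.

#### 6.4.2 The Lower Bounds

Fix $(b,h,\omega)$ in (1) with $b<\tau$ and $b\cos\omega>a$. Since $a<\tau$, such points are dense in the feasible set. Let $y^*=(b+h\cos\omega,1+h\sin\omega)$.

Draw $\eta$ uniformly from the shell $b\le|\eta|\le b+1/k$, which has volume at least $b^{k-1}V(1)$. Given $\eta$, draw $Y=y_1e+y_2w$ from $\mathbb P_\eta$. The vector $u=e\cos\omega+w\sin\omega$ is uniform on the unit sphere. So, for any vertices in $\Theta$,

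$$\mathbb P\left[\max_i\langle\theta_i,u\rangle>b\cos\omega\right]\le p_k\,e^{O(\log k)}\left(1-\frac{b^2\cos^2\omega}{\tau^2}\right)^{k/2}\to0,$$

because $1-a^2/\tau^2=N^{-2}$. Let $A$ be the event that $\max_i\langle\theta_i,u\rangle\le b\cos\omega$ and $|(y_1,y_2)-(b,1)|\le k^{-1/3}$. Then $\mathbb P(A)\to1$, uniformly in the vertices.

Define $T_\eta(Y)=Y+hu$. On $A$, for every $i$,

$$\log r_i(\eta,T_\eta Y)-\log r_i(\eta,Y)=kh\langle\theta_i-\eta,u\rangle\le0.$$

A monotone rule therefore has $d(\eta,T_\eta Y)\ge d(\eta,Y)$ on $A$.

The map $T_\eta$ translates $(y_1,y_2)$ and fixes $w$. It is injective on $\{y_2>0\}$, with Jacobian $(1+h\sin\omega/y_2)^{k-2}$. Changing variables and using (6),

$$\begin{aligned}
\mathbf R_\Theta(d)&\ge\int_\Theta\int d(\eta,x)\,m_\tau(x)\,dx\,d\eta\\
&\ge b^{k-1}V(1)\ \mathbb E\left[\mathbf 1_A\,d(\eta,Y)\,\frac{m_\tau(T_\eta Y)}{f_\eta(Y)}\left(1+\frac{h\sin\omega}{y_2}\right)^{k-2}\right]\\
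&\ge(1-\alpha-o(1))\,e^{-o(k)}\,V(1)\left[b\,y_2^*\,H_\tau(|y^*|)\right]^k.
\end{aligned}$$

This is the lower bound in (b). When $h=0$, neither monotonicity nor the condition on the vertices is needed. Letting $b\uparrow\tau$ then gives the lower bound in (a).

#### 6.4.3 A Sufficient Condition for the Upper Bound

For $0\le b\le\tau$, define

$$\gamma=\min\{a,b^2/t_b\},\qquad\kappa=\sqrt{b^2-\gamma^2},\qquad L_a(b,y)=\gamma(y_2-1)-\kappa(y_1-b).$$

Then $\kappa\ge b/t_b$, and $L$ is continuous in $(a,b,y)$. Call a rule *$\epsilon$-confined* if $d(\eta,x)=0$ whenever $|\eta|\ge\epsilon$, $|x|\le1/\epsilon$ and $L_a(|\eta|,y)>\epsilon$.

**Lemma 4.** *For every $\beta>0$, if $\epsilon>0$ is small enough, then for all large $k$ every $\epsilon$-confined rule has $\operatorname{rad}(d)\le\Psi(\tau,N)+\beta$.*

*Proof.* We first show that

$$b\,y_2H_s(|y|)\le\Psi\qquad\text{if }0\le b,s\le\tau,\ y_2\ge0,\ L_a(b,y)\le0.\tag{8}$$

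We may assume $b,y_2>0$. If $y_1\ge by_2$, then $y_2/|y|\le1/t_b$, and Lemma 3 bounds the left side by $\tau/t_\tau\le\Psi$.

If $y_1<by_2$, then $0\ge L_a(b,y)>(\kappa b-\gamma)(1-y_2)$. Since $\kappa b\ge\gamma$, this forces $\kappa b>\gamma$ and $y_2>1$. The first of these gives $\gamma=a$. Because $L_a(b,y)=\gamma y_2-\kappa y_1+(\kappa b-\gamma)$, multiplying $y$ by a factor greater than one preserves $L_a\le0$ and $y_2>1$. Scale $y$ to have length $\max\{|y|,t_\tau\}$ and replace $s$ by $\tau$. By Lemma 3, the left side of (8) does not decrease.

Now write $y=(b,1)+h(\cos\omega,\sin\omega)$ with $h>0$ and $0<\omega<\pi$. The inequality $L_a\le0$ reads $a\sin\omega\le\kappa\cos\omega$, which implies $b\cos\omega\ge a$. So the point is feasible in (1), proving (8).

Let $\Psi_\epsilon$ be the supremum of the left side of (8) under the weaker condition $L_a\le\epsilon$. That expression is continuous and tends to zero uniformly as $|y|\to\infty$. By compactness, $\limsup_{\epsilon\to0}\Psi_\epsilon\le\Psi$.

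Nulls with $|\eta|<\epsilon$ contribute at most $\epsilon^kV(1)$ to the risk. For $\epsilon<1/\tau$, data with $|x|>1/\epsilon$ contribute at most $[\sqrt2\,\tau e^{-(1/\epsilon-\tau)^2/4}]^kV(1)$, since $\mathbb Ee^{|Z|^2/4}=2^{k/2}$.

The rest of the rule is bounded by the indicator of $\{L_a\le\epsilon,\ |x|\le1/\epsilon\}$, which is invariant under joint rotations of $(\eta,x)$. Its risk at $\theta$ therefore equals its integral against $m_{|\theta|}(x)\,dx\,d\eta$. By (6) and polar coordinates, this is at most $(\Psi_\epsilon+o(1))^kV(1)$, uniformly in $\theta$. □

#### 6.4.4 Construction of the Reweighted Rule

If $N=1$, use the single vertex zero. Its test accepts when $y_1\ge|\eta|-z/\sqrt k$, where $z$ is the standard normal $1-\alpha$ quantile. Since $L_0(b,y)=-b(y_1-b)$, this rule is $\epsilon$-confined for large $k$.

Let $N>1$ and fix $\epsilon\in(0,\tau)$. Choose $a'\in(0,a)$ so that $|L_{a'}-L_a|\le\epsilon/2$ for $b\le\tau$ and $|y|\le1/\epsilon$. In this subsection $\gamma$ and $\kappa$ are computed from $a'$. All error terms are uniform over $\epsilon\le|\eta|\le\tau$ and $|x|\le1/\epsilon$.

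*The vertices.* Take a $(1/k)$-net of $\{\epsilon\le|\eta|\le\tau\}$. For each net point $\xi$, take a $(1/k)$-net of the unit vectors orthogonal to $\xi$. These nets can be chosen with $e^{O(k\log k)}$ points in all. For $\xi=be$ with $|e|=1$, put

$$g_1=\frac{\gamma^2}b,\qquad g_2=\frac{\gamma\kappa}b,\qquad q^2=\tau^2-g_1^2,\qquad p_\xi=\left\lceil e^{\sqrt k}(1-\gamma^2/\tau^2)^{-k/2}\right\rceil.$$

Then $g_1^2+g_2^2=\gamma^2$. Also $p_\xi\le p_k$ for large $k$, because $\gamma\le a'<a$.

Draw the vertices independently and uniformly on the sphere of radius $\tau$, and let

$$I_\xi=\{i\le p_\xi:\ g_1\le\langle\theta_i,e\rangle\le g_1+1/k\}.$$

For a net direction $w$, the expected number of $i\in I_\xi$ with $\langle\theta_i,w\rangle\in[g_2,g_2+1/k]$ is $e^{\sqrt k+O(\log k)}$. The expected size of $I_\xi$ is at least this large, and equals $e^{o(k)}(1-g_2^2/q^2)^{-k/2}$. By Chernoff's bound, we can fix vertices such that, for all $\xi$ and all net directions $w$,

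$$\max_{i\in I_\xi}\langle\theta_i,w\rangle\ge g_2,\qquad\#I_\xi\le e^{o(k)}(1-g_2^2/q^2)^{-k/2}.\tag{9}$$

*The tests.* For $|\eta|<\epsilon$, use any weights. For $|\eta|\ge\epsilon$, let $\xi$ be the nearest net point and use equal weights on $I_\xi$. The statistic is proportional to

$$S_\eta(x)=\sum_{i\in I_\xi}e^{k\langle\theta_i-\eta,x\rangle}.$$

Take the coordinates of $x$ relative to $\xi$; the pair $(y_1,y_2)$ differs by $o(1)$ from the pair relative to $\eta$. The first part of (9) gives

$$k^{-1}\log S_\eta(x)\ge(g_1-b)y_1+g_2y_2-o(1).\tag{10}$$

*The critical values.* We use a standard fractional moment bound, with exponent $\zeta=g_2/(\tau^2-\gamma^2)$. It is bounded away from zero. Also $\zeta\le1$, because $g_2\le\gamma\sqrt{1-\gamma^2/\tau^2}$ and $\gamma\le\tau^2/t_\tau$.

The concave function $\zeta qc+\frac12\log(1-c^2)$ is maximized at $c=g_2/q$. For $i\in I_\xi$, the part of $\theta_i$ orthogonal to $e$ has norm at most $q$. So for a uniform unit vector $w$ orthogonal to $e$,

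$$\mathbb E\Big(\sum_{i\in I_\xi}e^{k\langle\theta_i,w\rangle}\Big)^\zeta\le\sum_{i\in I_\xi}\mathbb Ee^{k\zeta\langle\theta_i,w\rangle}\le\#I_\xi\,e^{k\zeta g_2+o(k)}\Big(1-\frac{g_2^2}{q^2}\Big)^{k/2}\le e^{k\zeta g_2+o(k)}.$$

When $|Z|\le2\sqrt k$, the logarithms of $S_\eta(\eta+Z/\sqrt k)$ and $S_\xi(\xi+Z/\sqrt k)$ differ by $O(1)$. Under $\mathbb P_\xi$, $w$ is uniform and $(y_1,y_2)=(b,1)+o_P(1)$. Markov's inequality now shows that, with $\mathbb P_\eta$-probability $1-o(1)$,

$$k^{-1}\log S_\eta(X)\le(g_1-b)b+g_2+o(1).$$

The critical value obeys the same bound. Comparing with (10), acceptance implies

$$\frac\kappa b\,L_{a'}(b,y)=(g_1-b)(y_1-b)+g_2(y_2-1)\le o(1).$$

Since $\kappa/b\ge1/t_\tau$, the rule is $\epsilon$-confined for large $k$. Lemma 4 gives the upper bound in (b). Taking $N\ge t_\tau$ gives the upper bound in (a). □

### 6.5 Proof of Theorem 4

Part (a) follows from Lemma 4, the first paragraph of Section 6.4.4, and the lower bound in Theorem 3(b).

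For (b), we have $a>\tau^2/t_\tau$, so

$$L_a(b,y)=(b/t_b)(by_2-y_1).\tag{11}$$

Fix $\epsilon\in(0,\tau)$, and let $b=|\eta|\ge\epsilon$ and $|x|\le1/\epsilon$.

For a unit vector $u$, a random vertex satisfies $|\theta_i|\in[b-1/k,b]$ and $\langle\theta_i,u\rangle\ge|\theta_i|\,b/t_b$ with probability $e^{o(k)}t_b^{-k}$. Since $N>t_\tau$, the expected number of such vertices grows exponentially. Apply Chernoff's bound on $(1/k)$-nets of $b$ and $u$, and take $u$ near the direction of $x$. With probability $1-o(1)$, for all $\eta$ and $x$ in the stated range,

$$k^{-1}\log r_\pi(\eta,x)\ge-\log t_b+(b^2/t_b)|y|-by_1-o(1).\tag{12}$$

Next let $\xi$ be the point nearest $\eta$ in the net of Section 6.4.4, and define the cone

$$K_\xi=\left\{x:\ \langle x,\xi\rangle\ge|x|\,|\xi|\left(|\xi|/t_{|\xi|}-k^{-1/3}\right)\right\}.$$

Then $\mathbb P_\eta(K_\xi)\to1$ uniformly, and

$$\mathbb E_\eta\left[r_\pi(\eta,X)\mathbf 1_{K_\xi}(X)\right]=\frac1{p_k}\sum_i\mathbb P_{\theta_i}(K_\xi).$$

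The terms on the right are independent and lie in $[0,1]$. By spherical symmetry, their mean is the fraction of the unit sphere inside $K_\xi$, which is $e^{o(k)}t_b^{-k}$. By Chernoff's bound, with probability $1-o(1)$ the average is at most twice its mean for every $\xi$. Markov's inequality then gives $c_\eta\le e^{o(k)}t_b^{-k}$ for every $\eta$ in the range.

Comparing with (12), acceptance implies $(b^2/t_b)|y|-by_1\le o(1)$. By Cauchy–Schwarz, $|y|\ge(by_1+y_2)/t_b$, so the left side is at least $L_a(b,y)/t_b$. The rule is therefore $\epsilon$-confined with probability $1-o(1)$. Lemma 4 and parts (a) and (c) of Theorem 3 finish the proof. □

### 6.6 Proof of Theorem 5

For $b=|\eta|>0$, put $c=(1+b^{-2})\eta$. Let $d_0$ accept $\eta$ when $x$ lies in the ball about $c$ with $\mathbb P_\eta$-probability $1-\alpha$. In the coordinates $(y_1,y_2)$, this ball has center $(t_b^2/b,0)$ and radius $t_b/b+o(1)$, uniformly for $b\ge\epsilon$. So $by_2-y_1\le o(1)$ on it. By (11), Lemma 4 with any $N>t_\tau$, and Theorem 3, $\operatorname{rad}(d_0)\to\tau/t_\tau$.

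Fix $k$, and let $e_1,\dots,e_k$ be the standard basis. For $0<|\eta|<\tau$, test $\eta$ against the uniform mixture on the $2k$ points

$$\eta\pm\delta e_j+\delta^2(\eta-c),\qquad j=1,\dots,k.$$

As $\delta\to0$, the likelihood ratio is

$$1+\frac{k\delta^2}2\left(|x-c|^2-|\eta-c|^2-1\right)+O(\delta^4),$$

locally uniformly in $x$. Under $\mathbb P_\eta$, $|X-c|^2$ has a positive density on $(0,\infty)$. So the rescaled critical values converge, and the test converges to $d_0(\eta,x)$ for almost every $x$.

Let $d_n$ use, for each such $\eta$, the largest $\delta\in\{2^{-n},2^{-n-1},\dots\}$ for which all $2k$ points lie in $\Theta$. Then $d_n\to d_0$ almost everywhere. Since $\sup_{\theta\in\Theta}f_\theta$ is integrable, dominated convergence gives $\mathbf R_\Theta(d_n)\to\mathbf R_\Theta(d_0)$. For each $k$, choose $n$ with $\mathbf R_\Theta(d_n)\le2\,\mathbf R_\Theta(d_0)$. Theorem 3(a) supplies the matching lower bound. □
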